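# Calmness and the exact solution of convex programs by equality constrained subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function subject to a convex abstract constraint $x\in C$ and $m$ linear inequalities. The set $C$ is compact, or it is polyhedral and the objective has bounded sublevel sets on it. Both are accessed only through an oracle that solves the problem exactly when linear equations replace the inequalities, treating inconsistent equations by least squares and breaking ties by least norm. Suppose that we are given a bound $K\ge2$ on a calmness-type constant of the solution, a constant which is finite for every feasible instance. We then compute the exact solution and its active set with $O(m^6\log K)$ oracle calls and polynomially many further real arithmetic operations. A second method needs only $O(m^8\log(m+\log K))$ calls, at the price of an exponential auxiliary search. No smoothness, separability, growth condition, constraint qualification or strict complementarity is required. As an application, for compact $C$ and independent random right-hand sides with bounded densities, polynomially many calls suffice with high probability, whatever the convex objective.

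## 1 Introduction

Our object of study is the convex program

$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in C,\qquad a_t'x\le \bar b_t,\ \ t\in I:=\{1,\dots,m\}.$$

Here $f:\mathbb R^n\to\mathbb R$ is convex, and the nonempty closed convex set $C$ is an abstract constraint, which is never perturbed. We assume that $(P)$ is feasible, and that either $C$ is compact, or $C$ is polyhedral and $f$ has bounded sublevel sets on $C$. Let $A$ be the matrix with rows $a_t'$, and let $\bar x$ be the optimal solution of least Euclidean norm. We write

$$s(x):=\bar b-Ax,\qquad \bar z:=s(\bar x),\qquad \bar T:=\{t\in I\mid \bar z_t=0\}.$$

For $J\subset I$ and a linear subspace $V\subset\mathbb R^J$, consider the equality constrained problem

$$(P_{J,V})\qquad \min\ f(x)\quad\text{s.t.}\quad x\in C,\qquad s_J(x)\in V.$$

Its equations are linear combinations of the equations $a_t'x=\bar b_t$. An exact solution of $(P_{J,V})$, with the least-squares and least-norm conventions of Subsection 2.1, counts as one *call*. A single call would give $\bar x$ if $\bar T$ were known, but there are $2^m$ candidates for $\bar T$. We ask how many calls are needed when $f$ and $C$ are otherwise unknown.

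The starting point is the work of Cánovas, Hall, López and Parra [4]. They compute the calmness modulus of linear systems with a locally polyhedral abstract constraint. They then bound the convergence rate of the central path of a linear program by such a modulus divided by $\alpha_0$, the smallest positive primal variable or dual slack at the limit point. This suggests a question: can calmness alone bound the work of an algorithm, without $\alpha_0$ and without polyhedrality?

We give a positive answer in the above oracle model, using a nonlocal form of calmness. Our constant $\kappa$ (Definition 1) measures how far the optimal slacks move when some constraints are forced to be active, relative to the slacks those constraints had at $\bar x$. It is always finite, and

$$\kappa\le(1+\sqrt m)(1+H),\qquad\text{and, for compact }C,\qquad \kappa\le\sqrt m+D/\alpha. \tag{1}$$

Here $H$ is the calmness constant of the solution under perturbations, of any size, of two-sided bounds on $Ax$. Further, $D$ is the diameter of $A(C)$ and $\alpha$ is the smallest positive slack at $\bar x$.

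Theorem 1 states that, given $K\ge\max\{2,\kappa\}$, one can compute $\bar x$ and $\bar T$ with

- $O(m^6\log K)$ calls and polynomial additional work, or
- $O(m^8\log(m+\log K))$ calls, if the additional work is not counted.

Thus the number of calls can be made doubly logarithmic in $H$, and also in $D/\alpha$. The bounds depend on $n$, $f$ and $C$ only through $K$, and Lagrange multipliers need not exist. Section 4 derives from them a smoothed polynomial bound that holds for every convex objective and every compact $C$.

The earlier polynomial bounds for exact solution that we know rest on algebraic structure. For linear programs, bounds depending only on the constraint matrix are due to Tardos [20] and Vavasis and Ye [21]; see also [10], and [11] for polyhedra given by oracles. The recent preprint [23] presents a strongly polynomial algorithm. The closest antecedent of our setting is Végh [22], who treats separable convex network flows using an equality constrained oracle and a second, parametric, oracle. Cui, Li and Miao [9] extend Tardos's theorem to separable convex quadratic objectives. We claim no improvement for linear or quadratic programs.

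For general convex objectives, active set identification is usually local, or depends on growth and strict complementarity constants [12, 18]. Combinatorial frameworks avoid condition numbers, with primitives different from ours, but give subexponential or exponential bounds [13, 19]. We know of no earlier bound polynomial in $m$ and $\log K$ for an arbitrary convex objective and abstract constraint.

Several ingredients have precedents. The two nested loops of Subsection 3.3 follow the variable fixing scheme of [20, 10]. Proposition 2 plays the role of Chubanov's basic procedure [6], and uses surrogate constraints [14] with the ellipsoid method in multiplier space, as in [2]. The search of Subsection 3.2 adapts the balanced-point idea of Chen, Li and Yannakakis [5], and its potential is a tropical Fermat–Weber function [7]. The main new step is to locate a small slack by comparing optimal values of subproblems, without ever estimating their differences.

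Section 2 fixes the oracle and proves (1). Section 3 contains the two procedures for locating a small slack, followed by the main theorem. Section 4 treats random right-hand sides and two classes of structured objectives, and Section 5 discusses the scope of the results.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the Euclidean norm. A vector with no coordinates has norm zero. The vector of ones is $e$, the unit vectors are $e_j$, and $\log$ is the binary logarithm. Operations are counted in the real number model, with comparisons and square roots allowed.

### 2.1 Tools from convex analysis and the oracle

We use two classical facts.

**(F1)** (Ville's alternative.) Given finitely many vectors $y^r\in\mathbb R^k$, either some convex combination of them has all its coordinates positive, or there is $\mu\ge0$ with $e'\mu=1$ and $\mu'y^r\le0$ for all $r$.

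**(F2)** (See [15, Chapter 3].) If an ellipsoid in $\mathbb R^k$ is cut through its centre, each half lies in an ellipsoid whose volume is at most $\exp(-1/(2k+2))$ times the original one. This ellipsoid can be computed in $O(k^2)$ operations.

Let $\preceq$ be the lexicographic order on $\mathbb R^3$. It is a total order, compatible with sums and positive multiples, and it is implied by the componentwise order. We call $g:\mathbb R^k\to\mathbb R^3$ *admissible* if it attains its minimum on every polyhedral cone and

$$g((1-\theta)y+\theta z)\prec(1-\theta)g(y)+\theta g(z)\qquad(y\ne z,\ 0<\theta<1). \tag{2}$$

As for real functions, (2) has three consequences. The value at a convex combination does not exceed the largest value at the points combined. Minimizers on convex sets are unique. Local minimizers are global.

For $J\subset I$, $x\in C$ and $z\in\mathbb R^J$, put

$$\Psi_J(x,z):=\big(\|s_J(x)-z\|_2^2,\ f(x),\ \|x\|_2^2\big),\qquad g_J(z):=\min_{x\in C}\Psi_J(x,z).$$

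**Lemma 1.** *(i) $\Psi_J$ has a unique minimizer on $C\times Z$ for every nonempty polyhedron $Z\subset\mathbb R^J$, and $g_J$ is admissible.*

*(ii) If $\bar T\subset J$, the minimizer on $C\times\mathbb R^J_+$ is $(\bar x,\bar z_J)$.*

**Proof.** (i) The set $s_J(C)-Z$ is closed, because $C$ is compact or polyhedral. Hence the points $x\in C$ that minimize the Euclidean distance from $s_J(x)$ to $Z$ form a nonempty closed set. On this set $f$ has a nonempty compact set of minimizers, and one of them has least norm. This proves existence.

All three components of $\Psi_J$ are convex. Along a nontrivial segment, the third is strictly convex if $x$ varies, and the first is strictly convex otherwise. So $\Psi_J$ satisfies (2). This gives uniqueness, and (2) passes to the partial minimum $g_J$.

(ii) The first component vanishes at $(\bar x,\bar z_J)$, so the minimizer $(x,z)$ has $z=s_J(x)\ge0$. Suppose that $x\ne\bar x$. The constraints outside $J$ are inactive at $\bar x$, so the points of the open segment from $\bar x$ to $x$ that are close to $\bar x$ are feasible for $(P)$. By (2), their pair $(f,\|\cdot\|_2^2)$ is lexicographically smaller than that of $\bar x$, a contradiction. ∎

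Formally, a **call** with input $(J,V)$ returns the minimizer $(x,z)$ of $\Psi_J$ on $C\times V$, together with its value. If $(P_{J,V})$ is consistent, $x$ is its least-norm optimal solution. In every case, $z$ minimizes $g_J$ on $V$.

Accordingly, a call for an admissible function $g$ returns the minimizer of $g$ on a given subspace and the minimum value. If $B$ is an injective linear map, then $g\circ B$ is admissible, and a call for $g\circ B$ costs one call for $g$.

### 2.2 Calmness constants

For $\bar T\subset J\subset I$ and $E\subset J$, let $z^{J,E}$ be the minimizer of $g_J$ on the face

$$Z_{J,E}:=\{z\in\mathbb R^J_+\mid z_E=0\}.$$

**Definition 1.** The constant $\kappa$ is the least number in $[1,+\infty)$ such that

$$\|z^{J,E}-\bar z_J\|\le\kappa\,\|\bar z_E\|\qquad\text{whenever }\bar T\subset J\subset I,\ E\subset J. \tag{3}$$

Such a number exists. Indeed, there are finitely many pairs $(J,E)$, and $\bar z_E=0$ implies $z^{J,E}=\bar z_J$ by Lemma 1(ii).

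To relate $\kappa$ to calmness, consider the partially perturbed system

$$\{x\in C;\ l_t\le a_t'x\le b_t,\ t\in I\},$$

with parameter $\pi=(l,b)\in\mathbb R^{2m}$. When the system is consistent, let $x(\pi)$ be the least-norm minimizer of $f$ on its solution set. The nominal parameters are those in

$$\Pi:=\{(l,b)\mid l\le A\bar x\le b,\ \ b_t=\bar b_t\text{ for }t\in\bar T\}.$$

Lemma 1(ii) with $J=\bar T$ gives $x(\pi)=\bar x$ on $\Pi$. Let $H\in[0,+\infty]$ be the infimum of the constants for which

$$\|Ax(\pi)-A\bar x\|\le H\,\|\pi-\pi^\circ\|\qquad\text{for all consistent }\pi\text{ and all }\pi^\circ\in\Pi. \tag{4}$$

This is the calmness inequality without neighbourhoods, in the spirit of the Hoffman moduli of [3]. Any Lipschitz constant of $\pi\mapsto Ax(\pi)$ is an upper bound for $H$.

Finally, let $D$ be the diameter of $A(C)$ in the supremum norm. Let $\alpha:=\min\{\bar z_t\mid t\notin\bar T\}$, with $\alpha=+\infty$ if $\bar T=I$.

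**Proposition 1.** *One has $\kappa\le(1+\sqrt m)(1+H)$. If $C$ is compact, then also $\kappa\le\sqrt m+D/\alpha$.*

**Proof.** Let $(x,z)$ minimize $\Psi_J$ on $C\times Z_{J,E}$. Put $r:=z-s_J(x)$ and $\eta:=\|\bar z_E\|$. Comparing with $\bar x$ and the projection of $\bar z_J$ onto $Z_{J,E}$ gives $\|r\|_2\le\sqrt m\,\eta$. Therefore

$$\|z-\bar z_J\|\le\sqrt m\,\eta+\|Ax-A\bar x\|. \tag{5}$$

If $\eta>0$, then $\eta\ge\alpha$, and the second bound follows.

For the first bound, take $M\ge\max\{\|Ax\|,\|A\bar x\|\}$. Define $\pi$ and $\pi^\circ$ by

$$b_t=\bar b_t+r_t,\quad b_t^\circ=\bar b_t\quad(t\in J),\qquad l_t=\bar b_t+r_t,\quad l^\circ_t=a_t'\bar x\quad(t\in E),$$

with all other upper bounds equal to $M$ and all other lower bounds equal to $-M$.

The point $x$ is feasible for $\pi$. Every point $\tilde x$ feasible for $\pi$ satisfies $s_J(\tilde x)+r\in Z_{J,E}$, and the pair $(\tilde x,s_J(\tilde x)+r)$ gives the same first component of $\Psi_J$ as $(x,z)$. Hence $x=x(\pi)$. Moreover, $\pi^\circ\in\Pi$ and $\|\pi-\pi^\circ\|\le(1+\sqrt m)\eta$. It remains to combine (4) and (5). ∎

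**Example 1.** Values and subgradients of $f$ cannot replace the calls, even when $m=1$, in which case $\kappa=1$. Take $C=[-1,1]^2$ and the constraint $x_1\le0$. Consider a deterministic method making at most $N$ such evaluations in $C$. The usual resisting oracle [17] produces a convex function $\psi(x_2)$ that exceeds its minimum $\psi^*$ on $C$ at all the queried points. For small $\eta>0$, both functions

$$f_\pm(x)=\max\{\psi(x_2),\ \psi^*+\eta(2\pm x_1)\}$$

coincide with $\psi(x_2)$ near those points. Yet the constraint is active at the solution for $f_-$ and inactive for $f_+$.

## 3 Exact solution of programs with abstract constraints

In the first two subsections, $g$ is an admissible function on $\mathbb R^k$, with $k\ge1$, and $z^*$ is its minimizer on $\mathbb R^k_+$. We find a small coordinate of $z^*$ without knowing $z^*$ or even its order of magnitude.

### 3.1 Locating a small slack

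**Lemma 2.** *The minimizer of $g$ on $\{y\in V\mid h_1'y\ge0,\dots,h_r'y\ge0\}$, where $V$ is a subspace, can be found with at most $2^r$ calls, together with its value.*

**Proof.** We use induction on $r$. Find the minimizer $p$ without the last inequality. If $h_r'p\ge0$, we are done. Otherwise, the segment from any feasible point $y$ to $p$ meets $h_r^\perp$ at a feasible point whose value is at most $g(y)$. It then suffices to minimize on $V\cap h_r^\perp$ subject to the other $r-1$ inequalities. ∎

A minimizer on a halfspace may point far away from the orthant. The next lemma controls its direction.

**Lemma 3.** *Given $h\in\mathbb R^k$, at most $4(k+1)$ calls yield a point $y$ and its value, such that*

$$h'y\ge0,\qquad\|y\|\le3^k\,e'y,\qquad g(y)\preceq g(z)\ \text{ for all }z\ge0\text{ with }h'z\ge0.$$

**Proof.** Let $Y:=\{y\mid h'y\ge0,\ e'y\ge0\}$ and $V_0:=\mathbb R^k$. At step $r=0,1,\dots$, use Lemma 2 to find the minimizer $p$ of $g$ on $V_r\cap Y$. If $\|p\|\le3^re'p$, return $p$. Otherwise, choose $q\in\{\pm e_1,\dots,\pm e_k\}$ with $q'p=\|p\|$, and set

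$$V_{r+1}:=\{y\in V_r\mid q'y=3^re'y\}.$$

The dimension drops, since $p\notin V_{r+1}$. As $p=0$ passes the test, the process stops with $r\le k$.

Fix $z\ge0$ with $h'z\ge0$. To prove the last assertion, it suffices to find at each step a point $z^r\in V_r\cap Y$ with

$$\|z^r\|\le3^re'z^r,\qquad g(z^r)\preceq g(z).$$

Take $z^0=z$. If step $r$ does not stop, then $q'z^r\le3^re'z^r$ and $q'p>3^re'p$. So some point $z^{r+1}=(1-\theta)z^r+\theta p$, with $0\le\theta<1$, lies in $V_{r+1}\cap Y$. Since $g(p)\preceq g(z^r)$, we have $g(z^{r+1})\preceq g(z^r)$.

Put $w:=(1-\theta)z^r$. From $e'p\ge0$ we obtain

$$\|w\|\le3^re'w\le3^re'z^{r+1},\qquad \theta\|p\|=q'z^{r+1}-q'w\le2\cdot3^re'z^{r+1}.$$

Adding these bounds gives $\|z^{r+1}\|\le3^{r+1}e'z^{r+1}$. ∎

**Proposition 2.** *Assume that the minimizer of $g$ on $\mathbb R^k$ is not in $\mathbb R^k_+$, and let $0<\varepsilon<1$. An index $i$ with*

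$$z^*_i\le\varepsilon\|z^*\| \tag{6}$$

*can be found with $O(k^3(k+\log(1/\varepsilon)))$ calls and a number of operations polynomial in $k$ and $\log(1/\varepsilon)$.*

**Proof.** Put

$$\gamma:=\varepsilon/k^2,\qquad\delta:=\gamma/(k3^k),\qquad\Omega:=\{\lambda\in\mathbb R^k_+\mid1\le e'\lambda\le2\}.$$

For $\lambda\in\Omega$, let $i(\lambda)$ be the index of a largest coordinate of $\lambda$. Let $y(\lambda)$ be the point given by Lemma 3 for $h=\lambda-\gamma e$. If $i(\lambda)$ violates (6), then $\lambda'z^*\ge z^*_{i(\lambda)}/k\ge\gamma e'z^*$. Hence

$$i(\lambda)\text{ violates (6)}\quad\Longrightarrow\quad g(y(\lambda))\preceq g(z^*). \tag{7}$$

Start from the Euclidean ball of radius 2 centred at the origin, which contains $\Omega$. Perform $N:=\lfloor2k(k+1)\ln(4/\delta)\rfloor+1$ central cuts as in (F2), treating each centre $\lambda$ as follows.

- If $\lambda\notin\Omega$, keep a half of the ellipsoid determined by a halfspace containing $\Omega$.
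- If $\lambda\in\Omega$ and $y(\lambda)=0$, stop and return $i(\lambda)$. This index satisfies (6), since otherwise (7) would give $z^*=0$, for which (6) holds.
- If $\lambda\in\Omega$ and $y:=y(\lambda)\ne0$, record $(\lambda,y)$ and keep the half where $y'\mu\le y'\lambda$.

Suppose that all $N$ cuts are made, and denote the recorded pairs by $(\lambda^r,y^r)$. The final volume is less than $\delta^k$.

We claim that some convex combination $\hat y$ of the $y^r$ has all its coordinates positive. If not, (F1) gives $\mu^0\ge0$ with $e'\mu^0=1$ and $(y^r)'\mu^0\le0$ for all $r$. Every $\mu$ in the cube $\mu^0+[0,\delta]^k$ belongs to $\Omega$ and satisfies

$$(y^r)'\mu\le k\delta\|y^r\|\le\gamma\,e'y^r\le(y^r)'\lambda^r.$$

So this cube survives every cut, which contradicts the volume bound.

Choose $r$ for which $g(y^r)$ is largest, and return $i(\lambda^r)$. If this index violated (6), then (7) would give $g(\hat y)\preceq g(y^r)\preceq g(z^*)$. Hence $z^*=\hat y$ would be interior to $\mathbb R^k_+$ and would minimize $g$ on $\mathbb R^k$, contrary to the assumption.

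Finally, $N=O(k^2(k+\log(1/\varepsilon)))$, and each cut costs $O(k)$ calls and polynomially many operations. ∎

### 3.2 A doubly logarithmic search

We now apply Proposition 2 with fixed accuracy under varying diagonal scalings, and search among the possible orders of magnitude of the coordinates of $z^*$. Fix an integer $L\ge1$ and put

$$N:=kL,\qquad W:=\big\{w\in\{-\infty,-N,\dots,-1,0\}^k\ \big|\ \max_jw_j=0\big\}.$$

For $p\in\mathbb Z^k$, we say that $i$ *leads* $w$ at $p$ if $w_i-p_i=\max_j(w_j-p_j)$.

**Lemma 4.** *Let $X_1,\dots,X_k$ be nonempty subsets of $W$ such that $w_l\ge-L$ for all $w\in X_l$. There is $p\in\{-N,\dots,0\}^k$ such that*

$$\sum_{l=1}^k\frac{|\{w\in X_l\mid i\text{ leads }w\text{ at }p\}|}{|X_l|}\ge1\qquad\text{for every }i. \tag{8}$$

**Proof.** On $\mathbb Z^k$ consider

$$\Phi(p):=\sum_{l=1}^k\Big(p_l+\frac1{|X_l|}\sum_{w\in X_l}\max_j(w_j-p_j)\Big).$$

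Each of the $k$ terms is at least $-L$, and all values of $\Phi$ are rationals with a common denominator. Hence $\Phi$ attains its minimum. Since $\Phi(p+e)=\Phi(p)$, there are minimizers with $\max_jp_j=0$. Among these, choose one with $\min_jp_j$ largest.

By integrality, lowering $p_i$ by one raises $\max_j(w_j-p_j)$ by one if $i$ leads $w$, and leaves it unchanged otherwise. So the inequality $\Phi(p-e_i)\ge\Phi(p)$ is exactly (8).

Suppose that $\min_jp_j<-N$. Then two consecutive values of the sorted coordinates differ by at least $L+1$. Let $U$ be the set of indices below this gap. For $l\in U$, $w\in X_l$ and $j\notin U$,

$$w_l-p_l\ge-L-p_l\ge1-p_j\ge1+w_j-p_j.$$

Raise by one all coordinates of $p$ in $U$. For $l\in U$ and $w\in X_l$, the maximum falls by one, so the $l$-th term of $\Phi$ is unchanged. The other terms do not increase. We obtain a minimizer with largest coordinate $0$ and a larger smallest coordinate, a contradiction. ∎

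**Proposition 3.** *Assume that the minimizer of $g$ on $\mathbb R^k$ is not in $\mathbb R^k_+$. An index satisfying (6) with $\varepsilon=2^{-L}$ can be found with $O(k^6\log(kL+2))$ calls and finitely many other operations.*

**Proof.** Start with $X_l:=\{w\in W\mid w_l\ge-L\}$ for $l=1,\dots,k$. While all these sets are nonempty, perform the following round. Find $p$ as in Lemma 4 by enumeration. Apply Proposition 2, with accuracy $1/4$, to the function $y\mapsto g(2^{p_1}y_1,\dots,2^{p_k}y_k)$. With $O(k^4)$ calls, this gives $i$ such that

$$2^{-p_i}z_i^*\le\tfrac14\max_j2^{-p_j}z_j^*. \tag{9}$$

Delete from every $X_l$ the vectors that $i$ leads at $p$. As soon as some $X_l$ is empty, return $l$.

By (8), the fractions $\theta_l$ deleted in a round have sum at least one. So $\prod_l|X_l|$ is multiplied by $\prod_l(1-\theta_l)\le\exp(-1)$. This product is initially at most $(N+2)^{k^2}$, and hence there are $O(k^2\log(N+2))$ rounds.

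If $z^*=0$, any answer is correct. Otherwise, let $\zeta:=z^*/\|z^*\|$, and define $w^*\in W$ by

$$w_j^*:=\lfloor\log\zeta_j\rfloor\ \text{ if }\zeta_j\ge2^{-N},\qquad w^*_j:=-\infty\ \text{ otherwise.}$$

In a given round, put $M:=\max_j(w_j^*-p_j)\ge0$. Then $2^{-p_j}\zeta_j<2^{M+1}$ for every $j$; when $w_j^*=-\infty$, this follows from $p_j\ge-N$. By (9), $w_i^*-p_i<M-1$, so $i$ does not lead $w^*$.

Thus $w^*$ is never deleted. If $X_l$ becomes empty, it cannot have contained $w^*$. Hence $w^*_l<-L$, and so $\zeta_l<2^{-L}$. ∎

### 3.3 Identification of the active set

Given $K\ge2$, put $L:=\lceil(m+2)\log(2K)\rceil$ and $\varepsilon:=2^{-L}$. The algorithm starts with $J:=I$.

1. Set $E:=\emptyset$.
2. Make the call $(J,V)$ with $V=\{z\in\mathbb R^J\mid z_E=0\}$, obtaining $(x,z)$. If $z\ge0$, go to Step 3. Otherwise, apply Proposition 2 or Proposition 3 to the restriction of $g_J$ to $V\cong\mathbb R^{J\setminus E}$. Add the resulting index to $E$ and repeat Step 2.
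3. If $z=0$, return $x$ and $J$. Otherwise, remove from $J$ the index of a largest coordinate of $z$ and go to Step 1.

**Theorem 1.** *Under the standing assumptions on $(P)$, let $K\ge\max\{2,\kappa\}$. Then the algorithm returns $\bar x$ and $\bar T$.*

*(i) With Proposition 2, it makes $O(m^6\log K)$ calls, and the number of further operations is polynomial in $m$ and $\log K$.*

*(ii) With Proposition 3, it makes $O(m^8\log(m+\log K))$ calls and finitely many further operations.*

*The implied constants are absolute.*

**Proof.** Step 2 enlarges $E$ at most $|J|$ times, because $E=J$ gives $z=0$. Step 3 either stops or shrinks $J$. Hence the propositions are used at most $m^2$ times, always with $k\le m$. Since $L=O(m\log K)$, both counts follow.

We show that the inclusion $\bar T\subset J$ is preserved. Suppose that it holds at Step 1. Write $\sigma:=\|\bar z_J\|$ and, for the current $E$, $\eta:=\|\bar z_E\|$. An index $i$ added in Step 2 satisfies $z_i^{J,E}\le\varepsilon\|z^{J,E}\|$. By (3),

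$$\bar z_i\le z_i^{J,E}+K\eta\le\varepsilon(\sigma+K\eta)+K\eta\le\varepsilon\sigma+2K\eta.$$

Initially $\eta=0$, and there are at most $m$ additions. Therefore $\eta\le\varepsilon\sigma(2K)^m$ throughout.

On entering Step 3, the point $z$ is nonnegative and minimizes $g_J$ on $V$. So $z=z^{J,E}$, and

$$\|z-\bar z_J\|\le K\varepsilon\sigma(2K)^m\le\sigma/4.$$

If $\sigma>0$, a largest coordinate $z_t$ is at least $3\sigma/4$. Then $\bar z_t\ge\sigma/2>0$, so the algorithm removes an index outside $\bar T$.

If $\sigma=0$, then $J=\bar T$ and $z=0=\bar z_J$, so the algorithm stops. The point $x$ minimizes $\Psi_J(\cdot,\bar z_J)$ on $C$, and Lemma 1(ii) gives $x=\bar x$. ∎

Proposition 1 now yields the following.

**Corollary 1.** *The conclusions of Theorem 1 hold for every $K\ge(1+\sqrt m)(1+H)$. If $C$ is compact, they also hold for every $K\ge1+\sqrt m+D/\alpha$.*

**Remark 1.** The algorithm stops within the stated bounds for every $K\ge2$. If no bound on $\kappa$ is known, one can run it repeatedly and keep the best feasible output, ordered by $(f,\|\cdot\|_2^2)$. In case (i), double $\log K$ at each run. In case (ii), square $\log K$, starting from $\log K=m+1$. The retained point equals $\bar x$ after a number of calls of the order given by Theorem 1 for $K=\max\{2,\kappa\}$. Recognizing that moment requires a separate optimality test.

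## 4 On random right-hand sides and structured objectives

We first show that noise in the right-hand side alone supplies a usable value of $K$. The objective, the abstract constraint and the matrix stay fixed and arbitrary. Lemma 1(i) does not use feasibility, so the algorithm can be run for every $\bar b$.

**Theorem 2.** *Let $C$ be compact and convex, and let $f$ be convex. Suppose that $\bar b_1,\dots,\bar b_m$ are independent random variables with densities bounded by $\phi$. For $0<\delta<1$, run the algorithm with*

$$K:=1+\sqrt m+m\phi D/\delta.$$

*It obeys the bounds (i) or (ii) of Theorem 1. The probability that $(P)$ is feasible and the output differs from $(\bar x,\bar T)$ is at most $\delta$.*

**Proof.** We use an isolation argument of the kind found in [1]. Let $x^{(t)}$ be the least-norm solution of the problem without constraint $t$, when that problem is feasible. This point does not depend on $\bar b_t$. If $(P)$ is feasible and $t\notin\bar T$, then $\bar x=x^{(t)}$ by Lemma 1(ii).

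Thus $0<\bar z_t<\tau$ forces $\bar b_t$ into an interval of length $\tau$ determined by the other right-hand sides. This event has probability at most $\phi\tau$. Take $\tau=\delta/(m\phi)$ and sum over $t$. Outside an event of probability at most $\delta$, feasibility implies $\alpha\ge\tau$, and Corollary 1 applies. ∎

In particular, take any feasible instance with compact $C$, and add independent uniform variables in $[0,\tau]$ to its right-hand sides. With probability at least $1-\delta$, the perturbed problem is solved exactly with

$$O\big(m^8\log\big(m+\log(2+D/(\tau\delta))\big)\big)$$

calls, a number that is doubly logarithmic in $1/\tau$.

For some objectives, $H$ is bounded independently of $\bar b$, and no randomness is needed. The first class below need not be separable. For the second we adapt the proximity argument of [8, 16].

**Proposition 4.** *Assume that $f$ has bounded sublevel sets on $C$.*

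*(i) Let $C=\mathbb R^n$, let $A$ be the identity, and let $f$ be of class $C^2$ with positive definite, diagonally dominant Hessians. Then $H\le1$.*

*(ii) Let $C=\{x\mid Gx\le c\}$ and $f(x)=\sum_j\varphi_j((Bx)_j)$, with each $\varphi_j:\mathbb R\to\mathbb R$ convex. Suppose that the matrix obtained by stacking $A$, $G$ and $B$ is integral, with all subdeterminants at most $\Delta\ge1$ in absolute value. Then $H\le n^2\Delta^2$.*

**Proof.** Take a consistent $\pi=(l,b)$ and $\pi^\circ=(l^\circ,b^\circ)\in\Pi$. Put $x:=x(\pi)$, $d:=x-\bar x$ and $\rho:=\|\pi-\pi^\circ\|$.

(i) We have $\nabla f(x)-\nabla f(\bar x)=Qd$, where the averaged Hessian $Q$ is positive definite and diagonally dominant. If $d_j>\rho$, then $x_j>l_j$ and $\bar x_j<b_j^\circ$, so optimality gives $(Qd)_j\le0$. Likewise, $d_j<-\rho$ gives $(Qd)_j\ge0$.

Suppose that $\|d\|>\rho$. Let $v_j:=\operatorname{sign}d_j$ if $|d_j|=\|d\|$, and $v_j:=0$ otherwise. Then $v'Qd\le0$. For small $\mu>0$, the vector $d-\mu v$ still has maximal modulus, with the signs of $v$, on the support of $v$. Diagonal dominance gives $v'Q(d-\mu v)\ge0$. Hence $v'Qd\ge\mu v'Qv>0$, a contradiction.

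(ii) Let $M$ be the matrix obtained by stacking $A$, $G$, $B$ and the identity. Consider the cone of vectors $u$ such that each coordinate of $Mu$ is zero or has the sign of the corresponding coordinate of $Md$. This cone is pointed. By Cramer's rule and Carathéodory's theorem, $d$ is a sum of at most $n$ terms $\lambda u$, where $\lambda>0$ and $u$ is a nonzero integral vector of the cone with $\|u\|\le\Delta$.

Fix one such term and let $0<\tau\le\lambda$. For each row of $M$, the values at $\bar x+\tau u$ and $x-\tau u$ lie between the values at $\bar x$ and $x$, and have the same sum. So both new points belong to $C$. Moreover, neither the sum of the two values of $f$ nor the sum of the two squared Euclidean norms increases. By uniqueness, it is impossible that $\bar x+\tau u$ is feasible for $\pi^\circ$ and $x-\tau u$ is feasible for $\pi$.

Letting $\tau\downarrow0$, we find $t$ with $a_t'u\ne0$ at which a bound blocks one of the two moves. If $a_t'u>0$, this means that $a_t'\bar x=b_t^\circ$ or $a_t'x=l_t$, and either equality gives $0<a_t'd\le\rho$. The case $a_t'u<0$ is symmetric. Hence

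$$\lambda\le\lambda|a_t'u|\le|a_t'd|\le\rho.$$

Summing the terms gives $\|d\|\le n\Delta\rho$, and so $\|Ad\|\le n^2\Delta^2\rho$. ∎

By Corollary 1, the first class requires $O(m^6\log(2m))$ calls and the second $O(m^6\log(2mn\Delta))$ calls. In both cases the additional work is polynomial, for every feasible right-hand side and however flat the objective is.

## 5 Conclusions

Once equality constrained problems can be solved exactly, the cost of adding $m$ linear inequalities to a convex program is polynomial in $m$ and in the logarithm of a calmness bound. If only subproblems are counted, the logarithm becomes a double logarithm. The estimate of [4] for the central path involves both a calmness modulus and a smallest positive coordinate. Here a bound on either $H$ or $D/\alpha$ is enough, and no dual quantity appears.

The results have three limitations. First, the oracle is exact and accepts arbitrary linear combinations of the constraints, so we obtain no bound for classical pivoting rules. Second, $H$ concerns two-sided perturbations of any size, and we do not claim that a local calmness modulus can replace it. Third, the enumeration in Proposition 3 is exponential in $m$.

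We leave open whether that search can be implemented in polynomial time, and whether a number of calls polynomial in $m$ alone always suffices.

## References

[1] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Comput.* 35 (2006).

[2] E. Boros, On the complexity of the surrogate dual of 0–1 programming, *Z. Oper. Res.* 30 (1986).

[3] J. Camacho, M.J. Cánovas, J. Parra, From calmness to Hoffman constants for linear semi-infinite inequality systems, *SIAM J. Optim.* 32 (2022).

[4] M.J. Cánovas, J.A.J. Hall, M.A. López, J. Parra, Calmness of partially perturbed linear systems with an application to the central path, *Optimization* 68 (2019).

[5] X. Chen, Y. Li, M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, *Proc. STOC* (2024).

[6] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Math. Program.* 153 (2015).

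[7] A. Comăneci, M. Joswig, Tropical medians by transportation, *Math. Program.* 205 (2024).

[8] W. Cook, A.M.H. Gerards, A. Schrijver, É. Tardos, Sensitivity theorems in integer linear programming, *Math. Program.* 34 (1986).

[9] B. Cui, H. Li, X. Miao, Extending Tardos's theorem to separable convex quadratic programming, arXiv:2610.07465 (2026).

[10] D. Dadush, B. Natura, L.A. Végh, Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers, arXiv:2009.04942 (2020).

[11] D. Dadush, L.A. Végh, G. Zambelli, On finding exact solutions of linear programs in the oracle model, arXiv:2606.11820 (2026).

[12] F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, *SIAM J. Optim.* 9 (1998).

[13] B. Gärtner, A subexponential algorithm for abstract optimization problems, *SIAM J. Comput.* 24 (1995).

[14] H.J. Greenberg, W.P. Pierskalla, Surrogate mathematical programming, *Oper. Res.* 18 (1970).

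[15] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[16] D.S. Hochbaum, J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM* 37 (1990).

[17] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] J. Nutini, M. Schmidt, W. Hare, "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern?, *Optim. Lett.* 13 (2019).

[19] T. Szabó, E. Welzl, Unique sink orientations of cubes, *Proc. FOCS* (2001).

[20] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Oper. Res.* 34 (1986).

[21] S.A. Vavasis, Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.* 74 (1996).

[22] L.A. Végh, A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives, *SIAM J. Comput.* 45 (2016).

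[23] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, preprint, arXiv:2612.15390 (2026).
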